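\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}

\def\Rset{\mathbb{R}}
\def\Cset{\mathbb{C}}
\def\Kset{\mathbb{K}}
\def\proof{\noindent\mbox{\bf{Proof}\ }}
\def\qed{\ \hfill $\square$\medskip}
\newcommand{\norm}[1]{\| #1 \|}

\begin{document}

\title{Set-point regulation of uncertain discrete-time linear systems without measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an input fixed in advance can bring an uncertain discrete-time linear system near a target state, when the arrival time may depend on the unknown parameter.
For systems that start at the origin, reachability is enough: one input sequence gives a dense trajectory to every reachable system with a given number of inputs, stable or not.
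On a compact Lipschitz family of such systems with $d$ parameters, accuracy $\varepsilon$ is attained within $O(\varepsilon^{-d})$ steps, and this exponent is optimal for the class.
For other initial states we give a necessary and sufficient condition, valid for compact continuous semialgebraic families of reachable systems whose eigenvalues of modulus one are semisimple.
When the condition fails, every input leaves some member of the family diverging exponentially.
Examples show that neither linearity nor semisimplicity can be omitted.
\end{abstract}

\paragraph*{keywords}
set-point regulation, parametric uncertainty, open-loop control, ensemble reachability

\section{Introduction}
Adaptive controllers learn about an uncertain plant by observing it.
Hanba \cite{Hanba} showed that little else is needed for set-point regulation.
If the target is reachable for each value of the parameter and an excitation signal is available, then parameter estimation, alternated with open-loop blocks of inputs, brings the state to the target in finite time.
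Later schemes such as \cite{KKK,Ho} dispense with excitation under other hypotheses, but they too rely on measurements.
The formulation in \cite{Hanba} has a special feature: the controller stops once the state is near the target, so each value of the parameter may arrive at its own time.
This suggests a question that does not seem to have been asked.
Are the measurements needed at all, or can the whole input be fixed in advance, with the stopping test as the only sensor?

We study this question for linear plants that are reachable for each parameter.
One would expect a negative answer for unstable plants, because an attempt made for one parameter drives the others away exponentially.
Nevertheless, one input serves all plants that start at the origin and have a given number of inputs (Theorem~\ref{thm:universal}).
For a compact Lipschitz family of such plants with $d$ parameters, the time required is $O(\varepsilon^{-d})$, an order that is already necessary for some plants with no internal dynamics (Theorem~\ref{thm:time}).
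For other initial states, measurements may be indispensable.
We determine exactly when, for compact continuous semialgebraic families whose eigenvalues of modulus one are semisimple (Theorem~\ref{thm:criterion}).
For single-input polynomial families with simple unstable eigenvalues, on a parameter set that is the closure of its interior, the criterion is a test on first derivatives (Theorem~\ref{thm:test}).

The closest earlier work is on ensemble control, where one open-loop input must bring all members of a family near their targets at the \emph{same} time.
The known conditions restrict how the spectra of different members may overlap \cite{HS,DS}.
Moreover, no real-analytic family whose parameter set has interior in $\Rset^d$, $d\geq 2$, is uniformly ensemble reachable \cite{Chen}.
Our results show that, for plants starting at the origin, the restrictions on both spectra and dimension disappear when the arrival time is free.

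Several of our tools have known sources.
Placing repeated zeros of the input at nominal poles is the idea of input shaping \cite{SS}.
Appending blocks to meet countably many approximation tasks is the usual construction of universal series \cite{Seleznev,CMM}.
Serving different parameters at different times is familiar from common hypercyclic vectors \cite{CS}.
We also use a frequency-limited Gramian \cite{GJ}, division of differential operators \cite{Ore}, and a sublevel set argument of van der Corput type (compare \cite{CCW}).

\section{Definitions and notations}
The plant is
\begin{equation}
 x(t+1)=A(\theta)x(t)+B(\theta)u(t),\qquad x(0)=x_0(\theta),
 \label{eq:system}
\end{equation}
with $x(t)\in\Rset^n$ and $u(t)\in\Rset^m$.
The unknown parameter $\theta$ lies in a compact set $\Omega\subset\Rset^d$, $d\geq1$.
The functions $A$, $B$, $x_0$ are real, continuous and known, and we often omit their argument.
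The solution is denoted by $\varphi(t;u,\theta)$.
Norms are Euclidean or induced, and $\norm{F}_U$ is the supremum of $\norm{F}$ on $U$.
An eigenvalue $\lambda$ is \emph{unstable} if $|\lambda|>1$.

The following assumption is in force throughout.
For (\ref{eq:system}), it is equivalent to Assumption~1 of \cite{Hanba}.
\begin{asm}\label{asm:reach}
 For every $\theta\in\Omega$, the matrix $(B,AB,\ldots,A^{n-1}B)$ has rank $n$.
\end{asm}

A finite input $u(0),\ldots,u(T-1)$ \emph{regulates} a set $K\subset\Omega$ to $x_\ast\in\Rset^n$ with accuracy $\varepsilon$ if
\[
 \forall\theta\in K,\ \exists t\leq T,\quad \norm{\varphi(t;u,\theta)-x_\ast}<\varepsilon .
\]
The parameters regulated by a given input form an open subset of $\Omega$.
In constructions we allow complex inputs.
This is harmless: the real part of an input produces the real part of its trajectory, which is at least as close to every real target.

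For a $\Cset^m$-valued function $F$ holomorphic near the spectrum of $A(\theta)$, put
\[
 F[\theta]=\frac{1}{2\pi i}\oint (zI-A(\theta))^{-1}B(\theta)F(z)\,dz ,
\]
where the contour surrounds the spectrum.
Then $(zF)[\theta]=A\,F[\theta]$, and $c[\theta]=Bc$ for a constant vector $c$.
We identify a block $u(t),\ldots,u(t+N-1)$ with the polynomial $\sum_{j<N}u(t+j)z^{N-1-j}$.
If the first $t$ inputs form the polynomial $p$, then
\[
 \varphi(t;u,\theta)=A^tx_0+p[\theta].
\]
Appending a block $q$ of length $N$ replaces $p$ by $z^Np+q$.
By Assumption~\ref{asm:reach}, for fixed $\theta$ every vector equals $p[\theta]$ for some polynomial $p$.

If $\lambda$ is an eigenvalue of $A(\theta)$ with spectral projection $P$, we write
\begin{equation}
 F[\theta,\lambda]=\sum_{j=0}^{n-1}\frac{1}{j!}(A-\lambda I)^jPB\,F^{(j)}(\lambda).
 \label{eq:modal}
\end{equation}
This only requires $F$ to be holomorphic near $\lambda$, and it equals $PF[\theta]$ whenever $F[\theta]$ is defined.

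\section{Main results}
We treat plants that start at the origin first, and general initial states afterwards.
Both cases rest on the next lemma.
It says that the effect of all past inputs can be overwritten near a given parameter, on a neighborhood that does not depend on those inputs.

\begin{lemma}\label{lem:overwrite}
 Let $\theta_0\in\Omega$, and let $U$ be a union of disjoint closed discs centered at the eigenvalues of $A(\theta_0)$.
 There are a neighborhood $W$ of $\theta_0$ and a constant $C$ with the following property.
 If $G$ and $H$ are holomorphic near $U$ and $N$ is a positive multiple of $n$, then some block $q$ of length $N$ satisfies
 \begin{equation}
  \norm{(z^NG+q)[\theta]-H[\theta]}\leq C\,2^{-N}(\norm{G}_U+\norm{H}_U)\qquad(\theta\in W),
  \label{eq:overwrite}
 \end{equation}
 and its entries have norm at most $C^N(\norm{G}_U+\norm{H}_U)$.
\end{lemma}

\proof
Let $\chi$ be the characteristic polynomial of $A(\theta_0)$.
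Put $\gamma=\min_{\partial U}|\chi|>0$ and $b=\max\{1,\max_U|z|\}$.
Write $N=kn$ and $F=z^NG-H$, so that $\norm{F}_U\leq b^N(\norm{G}_U+\norm{H}_U)$.
Hermite's interpolation formula
\[
 q(z)=-\frac{1}{2\pi i}\oint_{\partial U}\frac{\chi(\zeta)^k-\chi(z)^k}{\zeta-z}\,\frac{F(\zeta)}{\chi(\zeta)^k}\,d\zeta
\]
defines a polynomial of degree less than $N$.
Bounding the integrand for $|z|=b+1$ and applying Cauchy's inequalities gives the bound on its coefficients.
If the spectrum of $A(\theta)$ lies in the interior of $U$, substitution gives
\[
 (F+q)[\theta]=\frac{\chi(A(\theta))^k}{2\pi i}\oint_{\partial U}(\zeta I-A(\theta))^{-1}B(\theta)\frac{F(\zeta)}{\chi(\zeta)^k}\,d\zeta .
\]
By the Cayley--Hamilton theorem, $\chi(A(\theta_0))=0$.
Hence there is a neighborhood $W$ on which the spectrum stays inside $U$, the matrix $(\zeta I-A)^{-1}B$ is uniformly bounded for $\zeta\in\partial U$, and $\norm{\chi(A(\theta))}\leq\gamma(2b)^{-n}$.
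On this neighborhood (\ref{eq:overwrite}) holds.
\qed

Since the lemma is local, we may apply it to all pairs $(A,B)$ of a given size, with their entries as the parameter.
Fix $m$.
For each $n$, each $y\in\mathbb{Q}^n$, each rational $\varepsilon>0$ and each reachable pair $\theta_0$, choose a polynomial $H$ with $H[\theta_0]=y$.
Choose also an open neighborhood $W$ as in Lemma~\ref{lem:overwrite}, so small that $\norm{H[\theta]-y}<\varepsilon/2$ on $W$.
For fixed $(n,y,\varepsilon)$, countably many of these neighborhoods cover the reachable pairs.
List the resulting triples, for all $(n,y,\varepsilon)$, as $(W_i,H_i,\varepsilon_i)$, $i=1,2,\ldots$

\begin{alg}\label{alg:universal}\rm
 \ \\
 \noindent{\bf(Initialization)} Start with the empty input, $p=0$.

 \noindent{\bf(Loop)} For $i=1,2,\ldots$, find a block $q$, of some length $N\geq1$, such that
 $\norm{(z^Np+q)[\theta]-H_i[\theta]}<\varepsilon_i/2$ on $W_i$.
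 Append $q$, and replace $p$ by $z^Np+q$.
\end{alg}

\begin{theorem}\label{thm:universal}
 For each $m$ there is one sequence $u(0),u(1),\ldots$ in $\Rset^m$ such that, for every $n$ and every reachable pair $(A,B)\in\Rset^{n\times n}\times\Rset^{n\times m}$, the trajectory from the origin is dense in $\Rset^n$.
\end{theorem}

\proof
Each pass of Algorithm~\ref{alg:universal} is feasible by Lemma~\ref{lem:overwrite}, with $G=p$ and $N$ large.
Given a reachable pair and rational $y$ and $\varepsilon$, the pair lies in some $W_i$ belonging to $(n,y,\varepsilon)$.
After the $i$-th pass its state is within $\varepsilon$ of $y$.
The real part of the input is the required sequence.
\qed

This construction is slow.
Its neighborhoods shrink with $\varepsilon$, and each of them has to overwrite a longer past.
To obtain the optimal order, we overwrite only a bounded number of times, and after each overwriting we serve a neighborhood of fixed size.

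\begin{lemma}\label{lem:sweep}
 Let $A$ and $B$ be Lipschitz, and let $\theta_0\in\Omega$ and $x_\ast\in\Rset^n$.
 There are a set $U$ as in Lemma~\ref{lem:overwrite}, a neighborhood $W$ of $\theta_0$ and a constant $C$ with the following property.
 For each $\varepsilon\in(0,1)$ there are a function $H$ holomorphic near $U$ and a block $w$ of length $L$ such that
 \begin{enumerate}
  \item $L$, $\norm{H}_U$ and the norms of the entries of $w$ are at most $C\varepsilon^{-d}$;
  \item for every $\theta\in W$, the trajectory that starts at $H[\theta]$ and is driven by $w$ comes within $\varepsilon/2$ of $x_\ast$.
 \end{enumerate}
\end{lemma}

\proof
Choose a closed arc $\Gamma$ of the unit circle that contains no eigenvalue of $A(\theta_0)$, and choose $U$ disjoint from $\Gamma$.
Let $W$ be a compact neighborhood of $\theta_0$ in $\Omega$ on which the spectrum stays inside $U$.
Let $\psi\geq0$ be a smooth function on the circle, supported in $\Gamma$ and not identically zero.
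All integrals in this proof are over $\zeta\in\Gamma$, with respect to arc length.
Put
\[
 \Phi_\theta(\zeta)=(\zeta I-A(\theta))^{-1}B(\theta),\qquad M=\int\psi\,\Phi_{\theta_0}\Phi_{\theta_0}^{*}.
\]
The matrix $M$ is invertible.
Indeed, if $y^*My=0$, then the rational function $y^*\Phi_{\theta_0}$ vanishes on an arc, and hence identically.
Its expansion at infinity gives $y^*A^jB=0$ at $\theta_0$ for all $j$, so $y=0$.

Define $g=\psi\,\Phi_{\theta_0}^*M^{-1}$ and $X_t(\theta)=\int\zeta^t\Phi_\theta\,g$ for $t\in\mathbb{Z}$.
Then $X_0(\theta_0)=I$.
The function $\Phi_\theta$ and its first two derivatives in $\zeta$ are bounded and Lipschitz in $\theta\in W$, uniformly on $\Gamma$.
Two integrations by parts therefore give a constant $C_1$ such that, on $W$,
\begin{equation}
 \norm{X_t(\theta)}\leq\frac{C_1}{1+t^2},\qquad
 \norm{X_t(\theta)-X_t(\theta')}\leq\frac{C_1\norm{\theta-\theta'}}{1+t^2}.
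 \label{eq:decay}
\end{equation}
Shrink $W$ so that $\norm{X_0(\theta)-I}\leq1/4$ on it.
Fix an integer $\ell\geq1$ with $\sum_{k\neq0}C_1/(1+k^2\ell^2)\leq1/4$.

Let $\theta_1,\ldots,\theta_J$ be any points of $W$, and consider the equations
\[
 \sum_{j=1}^{J}X_{(i-j)\ell}(\theta_i)\,c_j=x_\ast\qquad(i=1,\ldots,J).
\]
In the norm $\max_j\norm{c_j}$, their operator is within $1/2$ of the identity.
They thus have a solution with $\norm{c_j}\leq2\norm{x_\ast}$.
Put $h(\zeta)=g(\zeta)\sum_j\zeta^{-j\ell}c_j$ and
\[
 w(t)=\int\zeta^th,\qquad H(z)=\int\frac{h(\zeta)}{\zeta-z},\qquad
 \xi(t,\theta)=\int\zeta^t\Phi_\theta\,h=\sum_jX_{t-j\ell}(\theta)c_j .
\]
Since $\zeta\Phi_\theta=A\Phi_\theta+B$, we have $\xi(t+1,\theta)=A\xi(t,\theta)+Bw(t)$.
Also $\xi(0,\theta)=H[\theta]$ and $\xi(i\ell,\theta_i)=x_\ast$.
By (\ref{eq:decay}), $\xi(t,\cdot)$ has a Lipschitz constant $C_2>0$ that is independent of $t$, of $J$ and of the points $\theta_i$.

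Now take the points to be an $\varepsilon/(3C_2)$-net of $W$, with $J=O(\varepsilon^{-d})$, and let $L=J\ell$.
This gives the second assertion.
The first follows because $h=O(J)$ and $U$ has positive distance from $\Gamma$.
\qed

Cover $\Omega$ by finitely many neighborhoods $W_1,\ldots,W_\nu$ such that Lemmas~\ref{lem:overwrite} and \ref{lem:sweep} both hold on $W_i$, with the same set $U_i$.
This cover does not depend on $\varepsilon$.
Put $a=\max\{1,\max_\Omega\norm{A}\}$.

\begin{alg}\label{alg:fast}\rm
 \ \\
 \noindent{\bf(Initialization)} Given $\varepsilon\in(0,1)$, start with the empty input.

 \noindent{\bf(Loop)} For $i=1,\ldots,\nu$:
 \begin{enumerate}
  \item Let $p$ be the polynomial of the input so far, and take $H$, $w$, $L$ from Lemma~\ref{lem:sweep} for $W_i$.
  \item Append the block $q$ of Lemma~\ref{lem:overwrite} for $G=p$, with the least admissible $N$ that makes the right side of (\ref{eq:overwrite}) smaller than $\varepsilon a^{-L}/2$.
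  \item Append $w$.
 \end{enumerate}
\end{alg}

\begin{theorem}\label{thm:time}
 Under Assumption~\ref{asm:reach}, let $A$ and $B$ be Lipschitz, let $x_0=0$, and fix $x_\ast$.
 For $0<\varepsilon<1$, the real part of the input of Algorithm~\ref{alg:fast} regulates $\Omega$ to $x_\ast$ with accuracy $\varepsilon$.
 Its length is at most $C\varepsilon^{-d}$, where $C$ depends on the family and on $x_\ast$.
 For every $d$, there are such a family and a target for which this order is necessary.
\end{theorem}

\proof
Let $\theta\in W_i$.
After step~2 of the $i$-th pass, the state is within $\varepsilon a^{-L}/2$ of $H[\theta]$.
During step~3 it therefore stays within $\varepsilon/2$ of the trajectory of Lemma~\ref{lem:sweep}, and so it comes within $\varepsilon$ of $x_\ast$.

Suppose that before a pass the input has length $O(\varepsilon^{-d})$ and entries of norm at most $\exp O(\varepsilon^{-d})$.
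Then $\norm{p}_{U_i}\leq\exp O(\varepsilon^{-d})$, so $N=O(\varepsilon^{-d})$.
By the bounds on $q$ and $w$, the same two properties hold after the pass, with larger constants.
Since $\nu$ is fixed, the bound on the length follows.

For the last assertion, take $n=m=d$, $A=0$, $B=\mathrm{diag}(\theta)$, $\Omega=[1,2]^d$, $x_\ast=(1,\ldots,1)$ and $\varepsilon<1/2$.
Arrival at time $t$ requires $t\geq1$ and $|\theta_ju_j(t-1)-1|<\varepsilon$ for each coordinate $j$.
This forces $u_j(t-1)>1/4$ and confines $\theta$ to a box of volume at most $(8\varepsilon)^d$.
At least $(8\varepsilon)^{-d}$ steps are needed.
\qed

We now turn to general initial states, under two further assumptions.
\begin{asm}\label{asm:semialg}
 The set $\Omega$ and the continuous functions $A$, $B$, $x_0$ are semialgebraic.
\end{asm}
\begin{asm}\label{asm:circle}
 For every $\theta\in\Omega$, each eigenvalue of $A(\theta)$ of modulus one is semisimple.
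\end{asm}
The first of these covers polynomial dependence on a parameter in a polytope.
The second allows eigenvalues to cross the unit circle.

If $x_0(\theta)=v[\theta]$ for a fixed polynomial $v$, then the initial state is the result of a known past input, and Lemma~\ref{lem:overwrite} can overwrite it.
The right condition turns out to be a weak form of this property.
We say that $x_0$ \emph{has countably many pasts} on $K\subset\Omega$ if there is a countable family of $\Cset^m$-valued holomorphic functions, each on an open subset of $\Cset$, with the following property.
For every $\theta\in K$ and every unstable eigenvalue $\lambda$ of $A(\theta)$, with spectral projection $P$, some member $v$ of the family is defined at $\lambda$ and satisfies
\begin{equation}
 Px_0(\theta)=v[\theta,\lambda].
 \label{eq:past}
\end{equation}

We need some semialgebraic geometry.
A complex-valued function is called \emph{Nash} if its real and imaginary parts are real-analytic and semialgebraic.
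A \emph{cell} of dimension $r$ is a subset of $\Omega$ parametrized by a Nash embedding of $Q=(0,1)^r$ such that, as functions of $s\in Q$,
\begin{itemize}
 \item $A$, $B$ and $x_0$ are Nash;
 \item the distinct eigenvalues of $A$ are given by Nash functions that never coincide;
 \item for each of them, $|\lambda|-1$ is everywhere positive, everywhere zero or everywhere negative.
\end{itemize}
We identify a cell with $Q$; cells of dimension zero are points.
On a cell the spectral projections are Nash, since they are semialgebraic and are given by the Riesz integral.
We use the following standard facts.
\begin{enumerate}
 \item[(F1)] Given finitely many semialgebraic functions on a semialgebraic set, the set has a finite partition into Nash embedded open cubes on which the functions are Nash.
 A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ \cite{BCR}.
 Ordering the eigenvalues lexicographically makes them semialgebraic functions, so every semialgebraic subset of $\Omega$ has a finite partition into cells.
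 \item[(F2)] For a semialgebraic set $\Sigma\subset\Rset^l$ there is a constant $C$ such that the zeros in $\Sigma$ of any real polynomial of degree at most $\Delta$, $\Delta\geq1$, form at most $C\Delta^l$ connected components \cite[Ch.~7]{BPR}.
\end{enumerate}

Fix a cell of positive dimension and an unstable eigenvalue $\lambda(s)$ on it.
For holomorphic $v$, the residual of (\ref{eq:past}) is
\[
 \eta_v(s)=P(s)x_0(s)-v[s,\lambda(s)],
\]
defined where $\lambda(s)$ lies in the domain of $v$.
An \emph{obstruction} for this cell and eigenvalue consists of a closed cube $Q'\subset Q$ with nonempty interior and an operator $\mathcal{L}=\sum_{|\alpha|\leq k}a_\alpha(s)\partial^\alpha$, whose coefficients are continuous row vectors on $Q'$, such that
\begin{equation}
 \mathcal{L}\eta_v=1\quad\text{for every holomorphic $v$, wherever $\eta_v$ is defined on $Q'$.}
 \label{eq:obstruction}
\end{equation}
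Thus an obstruction is a nonzero combination of sensitivities to the parameter that no choice of $v$ can change.

\begin{lemma}\label{lem:alternative}
 Suppose that a cell of dimension $r\geq1$ and an unstable eigenvalue $\lambda$ on it admit no obstruction.
 Then there is a semialgebraic set $Z\subset Q$ of dimension less than $r$ such that, for each $s_0\in Q\setminus Z$, some $v$ holomorphic near $\lambda(s_0)$ satisfies $\eta_v=0$ near $s_0$.
\end{lemma}

\proof
Let $\Kset$ be the field of fractions of the Nash functions on $Q$.
It is closed under partial differentiation.
A nonzero element of $\Kset$ is analytic and nonzero outside a relatively closed semialgebraic set of dimension less than $r$.
The computation below involves finitely many nonzero elements, none of which depends on $v$.
We let $Z$ be the union of their exceptional sets, and all identities are understood outside $Z$.

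Call an expression in $v$ a \emph{consequence} if it equals $\mathcal{L}\eta_v$ for all $v$, where $\mathcal{L}$ is a fixed linear differential operator with coefficients in $\Kset$.
The constant $1$ is not a consequence, for otherwise a closed cube outside $Z$ would give an obstruction.

We first eliminate the directions along which $\lambda$ does not vary.
Let $\mathcal{Y}$ be the set of vector fields $Y=\sum_ia_i\partial_i$ with $a_i\in\Kset$ and $Y\lambda=0$.
Let $\Kset_0$ be the subfield of $\Kset$ annihilated by all of them.
The column
\[
 \widehat v=(v(\lambda),v'(\lambda),\ldots,v^{(n-1)}(\lambda),1)
\]
has $nm+1$ entries and satisfies $Y\widehat v=0$ for $Y\in\mathcal{Y}$.
By (\ref{eq:modal}), the components of $\eta_v$ are $e_i\widehat v$ for certain rows $e_1,\ldots,e_n\in\Kset^{nm+1}$.
Let $E$ be the smallest $\Kset$-subspace that contains these rows and is invariant under the entrywise action of $\mathcal{Y}$.
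Since $Y(e\widehat v)=(Ye)\widehat v$, the expression $e\widehat v$ is a consequence for every $e\in E$.

Let $\mathcal{E}$ be the reduced row echelon basis of $E$.
For $e\in\mathcal{E}$ and $Y\in\mathcal{Y}$, the row $Ye$ lies in $E$ and vanishes in every pivot column, so it is zero.
The system
\begin{equation}
 e\widehat v=0\qquad(e\in\mathcal{E})
 \label{eq:reduced}
\end{equation}
therefore has coefficients in $\Kset_0$.
Its left sides are consequences, and it implies $\eta_v=0$.

If $\lambda$ is constant, then $\Kset_0=\Cset$.
Since $(0,\ldots,0,1)\notin E$, (\ref{eq:reduced}) is a consistent linear system for $v(\lambda),\ldots,v^{(n-1)}(\lambda)$.
A polynomial $v$ solves it.

Otherwise we may assume that $\partial_1\lambda\neq0$ in $\Kset$.
Put $D=(\partial_1\lambda)^{-1}\partial_1$.
Near a point where $\partial_1\lambda$ does not vanish, extend the analytic functions to complex $s$.
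There $(\lambda,s_2,\ldots,s_r)$ are holomorphic coordinates, with coordinate fields $D$ and $\partial_i-(\partial_i\lambda)D$, $i\geq2$.
The latter fields belong to $\mathcal{Y}$.
Hence an element of $\Kset_0$ that is analytic at the point is locally a holomorphic function of $\lambda$ alone, and $D$ differentiates this function.
In particular, $D\Kset_0\subset\Kset_0$.
Thus (\ref{eq:reduced}) is a system of ordinary differential equations
\[
 \sum_{l=1}^mM_{il}(D)(v_l\circ\lambda)+h_i=0,\qquad M_{il}\in\Kset_0[D],\quad h_i\in\Kset_0 .
\]

Suppose that two rows have nonzero entries in the same column, of orders $k_1\geq k_2$.
Apply $cD^{k_1-k_2}$ to the second row and subtract the result from the first.
For a suitable $c\in\Kset_0$, this cancels the leading term of the first entry.
The operation is reversible and keeps the left sides consequences.
Finitely many such operations and row exchanges bring $(M_{il})$ to echelon form.
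A row whose operators all vanish then has $h_i=0$, since $1$ is not a consequence.

Let $s_0\notin Z$.
The coefficients of the echelon system are holomorphic functions near $\lambda(s_0)$, and the leading coefficients of its pivots are nonzero there.
Set the unknowns of the nonpivot columns equal to zero, and solve for the others from the last row upwards.
Each step is a nonsingular scalar linear equation with holomorphic coefficients, so it has a holomorphic solution near $\lambda(s_0)$.
The resulting $v$ satisfies (\ref{eq:reduced}) near $s_0$.
\qed

The next lemma shows that, in the presence of an obstruction, only an exponentially small set of parameters can be near the origin at a given time.

\begin{lemma}\label{lem:diverge}
 Given an obstruction, there are constants $C,\kappa>0$ and $\rho>1$ such that, for every real input $u$, every $t\geq0$ and every $b>0$,
 \begin{equation}
  \mathrm{vol}\{s\in Q':\norm{\varphi(t;u,s)}<b\}\leq C(t+1)^C(b\rho^{-t})^\kappa .
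  \label{eq:volume}
 \end{equation}
\end{lemma}

\proof
Let $R=\sum_{j<n}(-1)^j\lambda^{-j-1}(A-\lambda I)^jP$.
This Nash matrix inverts $A$ on the range of $P$, and its spectral radius is $1/|\lambda|$.
Choose $\rho$ with $1<\rho<\min_{Q'}|\lambda|$.
Then $\norm{R^tP}\leq C_1\rho^{-t}$ on $Q'$ for some constant $C_1$.
Put
\[
 \eta=R^tP\varphi(t;u,\cdot)=Px_0+\sum_{j<t}R^{j+1}Bu(j).
\]
This is $\eta_v$ for $v(z)=-\sum_{j<t}u(j)z^{-j-1}$, so $\mathcal{L}\eta=1$ on $Q'$.
We may take $k\geq1$ in the definition of $\mathcal{L}$.
Since its coefficients are bounded, there is $c>0$, independent of $u$ and $t$, with the following property.
At each point of $Q'$, we have $|\partial^\alpha g|\geq c$ for some $|\alpha|\leq k$ and some $g$ among the $2n$ real components of $\eta$.

Let $\delta=C_1b\rho^{-t}$.
We prove (\ref{eq:volume}) with $\kappa=1/k$.
We may assume $\delta<c$, since otherwise the bound holds for large $C$.
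The numbers $\delta_j=\delta(c/\delta)^{j/k}$ increase from $\delta_0=\delta$ to $\delta_k=c$.
At a point where $\norm{\varphi}<b$, the component $g$ chosen above satisfies $|g|<\delta_0$ and $|\partial^\alpha g|\geq\delta_{|\alpha|}$.
Passing from $g$ to $\partial^\alpha g$ one derivative at a time, we find a multi-index $\beta$, with $j=|\beta|<k$, and an index $i$ such that
\begin{equation}
 |\partial^\beta g|<\delta_j,\qquad|\partial_i\partial^\beta g|\geq\delta_{j+1}.
 \label{eq:jump}
\end{equation}
It suffices to bound the volume of the set (\ref{eq:jump}) for each of the boundedly many choices of $(g,\beta,i)$.

Consider the real and imaginary parts of the entries of $R$, $B$, $Px_0$ and of their derivatives up to order $k$.
They form a fixed Nash map, whose graph over $Q'$ we call $\Sigma$.
The function $\partial_i\partial^\beta g$ is a polynomial of degree at most $t+1$ in the components of this map.
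Fix a segment of $Q'$ given by $s_l=s_l^0$, $l\neq i$.
Apply (F2) to the square of that polynomial plus $\sum_{l\neq i}(s_l-s_l^0)^2$.
On the segment, the analytic function $\partial_i\partial^\beta g$ thus either vanishes identically or has a number of zeros bounded by a fixed polynomial in $t$.
So $\partial^\beta g$ has at most $C_2(t+1)^{C_2}$ intervals of monotonicity there, with $C_2$ independent of the input and the segment.
On each interval, the set (\ref{eq:jump}) has measure at most $2\delta_j/\delta_{j+1}=2(\delta/c)^{1/k}$.
Fubini's theorem completes the proof.
\qed

When there is no obstruction, we regulate the parameters in order of increasing dimension of their cells.
Each stage also regulates an open set around the parameters it was designed for, so the next stage has only a compact set to deal with.

\begin{lemma}\label{lem:strata}
 Under Assumptions~\ref{asm:reach}--\ref{asm:circle}, suppose that no cell admits an obstruction.
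 Let $K\subset\Omega$ be compact and semialgebraic.
 Then $x_0$ has countably many pasts on $K$.
 Moreover, for every $x_\ast$ and $\varepsilon>0$, every finite input has a finite extension that regulates $K$ to $x_\ast$ with accuracy $\varepsilon$.
\end{lemma}

\proof
We use induction on $r=\dim K$, starting with the empty set.
Partition $K$ into cells.
For each cell $S$ of dimension $r$, let $Z_S\subset S$ be the union of the sets given by Lemma~\ref{lem:alternative} for its unstable eigenvalues.
If $r=0$, take $Z_S=\emptyset$; in this case (\ref{eq:past}) has a polynomial solution by reachability.
Let $K_0$ be the closure of the union of the sets $Z_S$, the sets $\overline S\setminus S$ and the cells of lower dimension.
By (F1), the induction hypothesis applies to $K_0$.

Each $\theta_0\in K\setminus K_0$ lies in a cell $S$ of dimension $r$, and it is in the closure of no other cell.
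Thus $S$ is a neighborhood of $\theta_0$ in $K$.
For each unstable eigenvalue, one holomorphic function solves (\ref{eq:past}) on a neighborhood of $\theta_0$ in $K$.
Countably many such neighborhoods cover $K\setminus K_0$, which proves the first assertion.

Fix $x_\ast$ and $\varepsilon$.
We claim that each $\theta_0\in K\setminus K_0$ has a neighborhood $W$ in $K$ such that every finite input has an extension regulating $W$.
Choose polynomials $p_0$ and $H$ with $p_0[\theta_0]=x_0(\theta_0)$ and $H[\theta_0]=x_\ast$.
Let $U$ consist of small discs around the eigenvalues of $A(\theta_0)$.
Define $v$ near $U$ to be the local solution of (\ref{eq:past}) near each unstable eigenvalue, and to be $p_0$ near the others.
Put $e(\theta)=x_0(\theta)-v[\theta]$.
This function is continuous, and $e(\theta_0)=0$.
For $\theta\in S$ near $\theta_0$, all its unstable spectral components vanish.

For each remaining eigenvalue, $A^tP$ is bounded uniformly in $t\geq0$ and in $\theta\in S$ near $\theta_0$.
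If $|\lambda|<1$ on $S$, this follows from exponential decay.
If $|\lambda|=1$ on $S$, it follows from $A^tP=\lambda^tP$, which is Assumption~\ref{asm:circle}.
We can therefore choose $W$ on which Lemma~\ref{lem:overwrite} holds and
\[
 \sup_{t\geq0}\norm{A^te(\theta)}<\varepsilon/3,\qquad\norm{H[\theta]-x_\ast}<\varepsilon/3 .
\]
Take any input $p$ of length $t$, and put $G=z^tv+p$.
After a further block $q$ of length $N$, the state is
\[
 A^{t+N}e(\theta)+(z^NG+q)[\theta].
\]
By Lemma~\ref{lem:overwrite}, the second term can be brought within $\varepsilon/3$ of $H[\theta]$ on all of $W$.
This proves the claim.

Now extend the given input so that it regulates $K_0$.
The parameters in $K$ that are not yet regulated form a compact subset of $K\setminus K_0$.
Cover this subset by finitely many of the neighborhoods $W$, and extend the input for each of them in turn.
\qed

\begin{theorem}\label{thm:criterion}
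 Under Assumptions~\ref{asm:reach}--\ref{asm:circle}, the following are equivalent, all inputs being real.
 \begin{enumerate}
  \item[(a)] For every $\varepsilon>0$, some finite input regulates $\Omega$ to the origin with accuracy $\varepsilon$.
  \item[(b)] Some infinite input makes the trajectory dense in $\Rset^n$ for every $\theta\in\Omega$.
  \item[(c)] Some infinite input satisfies $\liminf_{t\to\infty}\norm{\varphi(t;u,\theta)}^{1/t}\leq1$ for every $\theta\in\Omega$.
  \item[(d)] The initial state $x_0$ has countably many pasts on $\Omega$.
 \end{enumerate}
 If they fail, there are $\rho>1$ and a cube of positive dimension embedded in $\Omega$ such that, for every input, almost every $\theta$ in the cube satisfies $\norm{\varphi(t;u,\theta)}\geq\rho^{t/2}$ for all large $t$.
\end{theorem}

\proof
Suppose that no cell admits an obstruction.
Lemma~\ref{lem:strata} gives (d).
Applying it successively to all rational targets and accuracies, and taking the real part of the input, gives (b).
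Then (a) follows from the compactness of $\Omega$.
A dense trajectory visits the unit ball infinitely often, so (c) holds too.

Suppose that there is an obstruction.
Sum (\ref{eq:volume}) over $t\geq0$ with $b=\varepsilon$.
The points of $Q'$ whose trajectories ever come within $\varepsilon$ of the origin have volume $O(\varepsilon^\kappa)$, uniformly in the input.
Hence (a) fails.
With $b=\rho^{t/2}$ the sum still converges, so the Borel--Cantelli lemma gives the last assertion, and (c) fails.
Since (b) implies (c), it fails as well.
Finally, by (\ref{eq:obstruction}), no $\eta_v$ vanishes on a nonempty open subset of $Q'$.
As $\eta_v$ is analytic, its zeros in $Q'$ have measure zero.
Countably many such sets cannot cover $Q'$, so (d) fails.
\qed

Condition (d) becomes explicit for a single input and simple unstable eigenvalues.
Assume that $A$, $B$, $x_0$ are polynomial.
A simple unstable eigenvalue of $A(\theta_0)$, $\theta_0\in\Omega$, continues to a simple unstable eigenvalue $\lambda(\theta)$ on a small open ball $O\subset\Rset^d$ around $\theta_0$.
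Its projection $P$ has rank one, and by reachability we may assume $PB\neq0$ on $O$.
The equation $Px_0=\mu\,PB$ then defines a Nash function $\mu$ on $O$.
We call $(\lambda,\mu)$ an \emph{unstable branch}.

\begin{theorem}\label{thm:test}
 In addition to Assumptions~\ref{asm:reach}--\ref{asm:circle}, suppose that $m=1$, that $A$, $B$, $x_0$ are polynomial, that all unstable eigenvalues are simple, and that $\Omega$ is the closure of its interior.
 Then (a)--(d) hold if and only if, on every unstable branch,
 \[
  \partial_i\lambda\,\partial_j\mu=\partial_j\lambda\,\partial_i\mu\qquad(1\leq i<j\leq d),
 \]
 and $\mu$ is constant whenever $\lambda$ is constant.
\end{theorem}

\proof
Equation (\ref{eq:past}) reads $\mu=v(\lambda)$.
Assume (d).
Since $O\cap\Omega$ has positive measure, one function $v$ satisfies this equation on a set of positive measure, and hence on a nonempty open subset of $O$.
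The stated conditions hold there, and they extend to $O$ by analyticity.

Conversely, assume the conditions.
If $\lambda$ is constant, a constant $v$ serves the branch.
Otherwise, $\lambda$ and $\mu$ are algebraic over $\Cset(\theta)$ and have linearly dependent differentials.
By the Jacobian criterion they are algebraically dependent, so $\Pi(\lambda,\mu)=0$ on $O$ for an irreducible polynomial $\Pi(z,w)$.
This polynomial involves $w$, because $\lambda$ is not constant.
The curve $\Pi=0$ thus has only finitely many points with $\partial_w\Pi=0$, and each lies on the graph of a constant function.
By the implicit function theorem, the rest of the curve is covered by countably many graphs of holomorphic functions of $z$.
Countably many branches cover all pairs consisting of a parameter and an unstable eigenvalue, so (d) holds.
\qed

For example, consider
\[
 x(t+1)=\theta_1x(t)+\theta_2u(t),\qquad\theta\in[2,3]\times[1,2].
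\]
From $x(0)=0$, Theorem~\ref{thm:time} regulates this family to any target in $O(\varepsilon^{-2})$ steps.
From $x(0)=1$ we have $\lambda=\theta_1$ and $\mu=1/\theta_2$.
The test fails, and every input leaves some plant diverging exponentially.
If the parameter is known to lie on a given segment of the rectangle, the test succeeds exactly when $\theta_1$ varies along the segment.
On a segment, then, an unknown pole permits regulation without measurements and a known pole prevents it.

Two further examples show the role of the hypotheses.
First, Assumption~\ref{asm:circle} cannot be omitted from Theorem~\ref{thm:criterion}.
Writing $x^+$ for the next state, consider
\[
 x_1^+=x_1+x_2,\quad x_2^+=x_2+x_3,\quad x_3^+=x_3+\theta u,
\]
with $x(0)=(0,0,1)$ and $\theta\in[1,2]$.
There is no unstable eigenvalue, so (d) holds.
The state has norm at least one at $t=0,1$.
For $t\geq2$ we have $x_1(t)=\binom t2+\theta c_t$, where $c_t$ depends only on the input.
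Arrival within $\varepsilon$ of the origin at time $t$ thus confines $1/\theta$ to an interval of length $2\varepsilon/\binom t2$.
These lengths sum to $4\varepsilon$, so regulation is impossible for $\varepsilon<1/8$.

Second, Theorem~\ref{thm:time} does not extend to all nonlinear systems of \cite{Hanba}.
Consider
\[
 x_1^+=2x_1+u_1+\theta u_2^2,\quad x_2^+=u_2,
\]
with $x(0)=0$, $\theta\in[0,1]$ and $x_\ast=(0,1)$.
The target is reachable in one step with full rank, and $u=(0,1)$ is an excitation signal.
Fix an input and $\varepsilon<1/16$.
Let $\tau$ be the first time with $u_2(\tau-1)>1/2$; without such a time no parameter arrives.
No parameter arrives before $\tau$.
For $t\geq\tau$, $x_1(t)$ is affine in $\theta$ with slope at least $2^{t-\tau}/4$.
The parameters that ever arrive therefore have measure at most $16\varepsilon<1$.

\section{Conclusion}
When regulation ends at the first arrival near the target, a reachable linear plant that starts at the origin needs neither an estimator nor an excitation signal.
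For compact Lipschitz families, instability does not worsen the optimal worst-case order $\varepsilon^{-d}$ of the time required.
For other initial states, under Assumptions~\ref{asm:reach}--\ref{asm:circle}, there are only two possibilities.
Either one input makes every trajectory dense, or every input lets some trajectory diverge exponentially.
The unstable part of the initial state decides between them.

These results describe what information regulation requires, and the inputs are not meant for practical use.
Our bound on their amplitude in Theorem~\ref{thm:time} is exponential in $\varepsilon^{-d}$, and the state may make very large excursions before it arrives.
We have given no bound on the time in Theorem~\ref{thm:criterion}.
The two final examples show that Jordan blocks on the unit circle and nonlinear plants call for different criteria, which remain to be found.

\end{document}
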